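# How Much Less Composition? – The Optimal Number of Local Steps for Last-Iterate Privacy under Clipping

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially-Private Local SGD (DP-LSGD) spends $K$ gradient evaluations on each datapoint before clipping, and its standard privacy accounting does not depend on $K$. We ask whether local steps reduce the actual leakage of the final model, and whether $K$ gradients could be spent better. For convex $\beta$-smooth losses with unbounded gradients and weight decay $\mu$, let $\kappa=\beta/\mu$. We prove the following. a). If $K>\kappa/8$, DP-LSGD with suitable step sizes has a last-iterate privacy loss bounded independently of the number of phases $T$. b). If $K\le\kappa/8$, then for *every* $K$-step clipping rule the last iterate leaks, as the sample size $n$ grows, exactly as much as full $T$-fold composition. Thus DP-LSGD is optimal, including the constant. c). Clipping inside the local loop removes the drift of local steps on unclipped samples and only doubles the threshold. d). If the rule may depend on $n$, the threshold becomes $\sqrt\kappa$, up to a logarithmic factor.

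## 1 Introduction

*Differential Privacy (DP)* in machine learning is usually obtained by clipping per-sample gradients, adding noise, and composing the leakage over iterations (Abadi et al., 2016). *DP-LSGD* (Anonymous) replaces each per-sample gradient by the displacement of $K$ gradient steps on that sample. Its authors argue that it needs fewer phases, and they charge each phase the same privacy cost as in DP-SGD.

Their convex utility guarantee concerns the last iterate. If only this iterate is released, composition can be very pessimistic: contractive updates forget old leakage, so the privacy loss stops growing (Feldman et al., 2018; Chourasia et al., 2021). Clipping, however, destroys contraction. This suggests our question:

*Can local steps restore what clipping destroys, and what is the best way to spend $K$ gradients on one datapoint for this purpose?*

There are two difficulties.

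**Arbitrary Local Computation:** A competitor to DP-LSGD may use momentum, long or negative steps, repeated clipping, or repeated queries. A lower bound must cover all of these, although there is no prescribed optimization problem that the competitor has to solve.

**Local Drift:** Local steps alter the update even for samples that need no clipping. We would like to gain privacy while leaving those samples alone.

**Contribution 1: An Exact Threshold.** We measure the damage done by clipping by the failure of monotonicity of the per-sample update. The least possible failure with $K$ gradients is exactly $\beta/(8K)$, and DP-LSGD attains it. This gives a dichotomy between bounded privacy loss and full composition (Theorems 1–2).

**Contribution 2: No Drift.** We give a rule with failure at most $\beta/(4K)$ that returns the exact gradient, after one evaluation, whenever the gradient is below the clipping threshold (Theorem 3).

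**Contribution 3: Acceleration and Its Limit.** For a given $n$, $O(\sqrt\kappa\log(n\kappa))$ local steps suffice, and $\Omega(\sqrt\kappa)$ are necessary already for polynomially large $n$ (Theorems 4–5).

### 1.1 Related Works

**Last-Iterate Privacy:** Convergent bounds for smooth convex losses were developed by Chourasia et al. (2021), Altschuler & Talwar (2022) and Bok et al. (2024). They require nonexpansive updates. Altschuler & Talwar note that this covers clipping for generalized linear models, and leave general convex losses open. When clipping is active, Chien & Li (2024) and Kong & Ribero (2024) work with expansive updates. Their $T$-independent bounds are then governed by the diameter of the domain, whereas ours scale with the sensitivity and need no bounded domain. Annamalai (2024) and Steinke et al. (2024) show that composition can be tight for specially built non-convex objectives. None of these works treats per-sample computation as a resource.

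**Clipping and Contraction:** Clipped gradients need not be gradients of any loss (Song et al., 2021), and clipped steps can be expansive (Asi et al., 2024). Lipschitz extensions avoid this but require an inner optimization (Bassily et al., 2014; Lowy, 2026). Our rules in Section 4 are finite computations based on that idea. Khirirat et al. (2023) combine clipping with error feedback across phases; we use it within one phase.

Our lower bounds borrow smooth convex interpolation (Taylor et al., 2017), the idea of planting curvature along a trajectory (Attia & Koren, 2021), and the smoothed max-function of Guzmán & Nemirovski (2015). The constant $1/8$ for one step reflects the known geometry of two composed firmly nonexpansive maps (Ryu et al., 2022). To our knowledge, the optimal dependence on $K$ is new.

## 2 Preliminaries

Let $\mathcal F_\beta$ be the class of convex $\beta$-smooth functions on $\mathbb R^d$, $d\ge2$. A dataset is a tuple $(f_1,\dots,f_n)\in\mathcal F_\beta^n$, and adjacent datasets differ in one entry. Clipping is $\mathcal{CP}(v)=v\min\{1,c/\|v\|\}$. For $f\in\mathcal F_\beta$ we use the standard inequalities

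$$\langle\nabla f(a)-\nabla f(a'),a-a'\rangle\ge\tfrac1\beta\|\nabla f(a)-\nabla f(a')\|^2,\tag{1}$$

$$\langle\mathcal{CP}(a)-\mathcal{CP}(a'),a-a'\rangle\ge\|\mathcal{CP}(a)-\mathcal{CP}(a')\|^2.\tag{2}$$

The *Moreau envelope* $f(y)=\min_z\{\ell(z)+\frac\beta2\|y-z\|^2\}$ of a finite convex function $\ell$ belongs to $\mathcal F_\beta$. Its gradient at $y$ is the unique $g$ with $g\in\partial\ell(y-g/\beta)$.

**Definition 1 (Gaussian DP; Dong et al., 2022).** Let $\mathsf N$ be the standard normal distribution function. An algorithm is $m$-GDP if its output laws $P,P'$ on adjacent datasets satisfy $P(S)\le\mathsf N(\mathsf N^{-1}(P'(S))+m)$ for every event $S$.

By Dong et al. (2022), a Gaussian mechanism with sensitivity $a$ and noise $\sigma$ is $(a/\sigma)$-GDP, and squared parameters add under adaptive composition. Changing $k$ entries multiplies the parameter by at most $k$.

**Definition 2 ($K$-Step Clipping Rule).** Given $f$ and $w$, a rule computes

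$$g_k=\nabla f\big(w+Y_k(g_1,\dots,g_{k-1})\big),\quad k=1,\dots,K,$$

with $Y_1=0$, and returns $\Phi_f(w)=R(g_1,\dots,g_K)$. We require:

- (a) $\|R\|\le c$;
- (b) $R(g,\dots,g)=g$ whenever $\|g\|\le c$;
- (c) $Y_k$ and $R$ are locally Lipschitz and commute with orthogonal transformations.

The rule is *drift-free* if $\Phi_f(w)=\nabla f(w)$ whenever $\|\nabla f(w)\|\le c$.

Condition (b) asks only that $c$-Lipschitz linear losses be treated correctly. Condition (c) holds for any fixed sequence of gradient calls, linear combinations and clippings.

> **Algorithm 1: Noisy Aggregation with Weight Decay**
>
> **Input:** a rule $\Phi$, server step $h>0$, weight decay $\mu>0$, noise $\sigma>0$, and $w_0=0$.
>
> **For** $t=1,\dots,T$, draw $Q_t\sim\mathcal N(0,\sigma^2I)$ and set
> $$w_t=w_{t-1}-h\Big(\frac1n\sum_{i=1}^n\Phi_{f_i}(w_{t-1})+\mu w_{t-1}\Big)+Q_t.$$
> **Output:** $w_T$ only.

The *DP-LSGD rule* with local step size $\eta$ is

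$$Y_k=-\eta\sum_{l<k}g_l,\qquad R=\mathcal{CP}\Big(\frac1K\sum_{k=1}^Kg_k\Big).\tag{3}$$

Taking $h=K\eta$ and $\mu=0$ recovers the original full-batch algorithm, with displacement threshold $K\eta c$.

**Definition 3 (Effective Composition).** Let $s=2hc/n$ be the sensitivity of one phase, and let $m$ be the least parameter for which Algorithm 1 is $m$-GDP. Set $T_{\rm eff}=(m\sigma/s)^2$.

Composition gives $T_{\rm eff}\le T$. For a benchmark, take one loss $\pm c\langle e,\cdot\rangle$ with $\|e\|=1$ and all other losses zero. The output is then Gaussian, and for $h\mu\le1$ every rule has $\liminf_{T\to\infty}T_{\rm eff}\ge(2-h\mu)/(h\mu)$. So the best possible plateau has order $1/(h\mu)$.

**Lemma 1 (after Bok et al., 2024).** *Let $A$ denote the noiseless update map of Algorithm 1. Suppose that for some $q\in[0,1)$ and all adjacent datasets,*

$$\|A(w)-A'(w')\|\le q\|w-w'\|+s'\quad\text{for all }w,w'.$$

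*Then $T_{\rm eff}\le(s'/s)^2(1+q)/(1-q)$.*

Appendix A gives the short proof.

## 3 Last-Iterate Privacy and Optimality of DP-LSGD

Weight decay has to overcome the following quantity.

**Definition 4 (Defect).** The defect of a rule is the least $\rho\ge0$ such that for all $f\in\mathcal F_\beta$ and all $w,w'$,

$$\langle\Phi_f(w)-\Phi_f(w'),w-w'\rangle\ge-\rho\|w-w'\|^2.$$

### 3.1 Bounded Composition above the Threshold

**Theorem 1 (Last-Iterate Privacy of DP-LSGD).** *Let $0<\eta\le2/\beta$ and $b=\beta/(1+(K-1)\eta\beta/2)$. Rule (3) has defect at most $b/8$. If $\lambda:=\mu-b/8>0$ and $h\le\lambda/(\mu+b)^2$, then for all $T,n,\sigma$,*

$$T_{\rm eff}\le\frac4{h\lambda}.$$

*For $\eta=2/\beta$, the defect is at most $\beta/(8K)$, and $\lambda>0$ means $K>\kappa/8$.*

The proof is in Appendix B. Averaging the local gradients lowers the effective smoothness from $\beta$ to $b$, and clipping costs one eighth of that. For $\eta=2/\beta$ and $K\ge\kappa/4$, the bound is at most $8/(h\mu)$, which has the optimal order.

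### 3.2 Full Composition below the Threshold

**Theorem 2 (Optimality of DP-LSGD).** *Every $K$-step clipping rule has defect at least $\beta/(8K)$. If $K\le\kappa/8$, then for every fixed rule, server step $h$, horizon $T$ and noise multiplier $\zeta=\sigma/s$,*

$$\lim_{n\to\infty}T_{\rm eff}=T.$$

The proof is in Appendix C and has three steps.

i). On a linear loss, the rule is a bounded function of one gradient. Conditions (a) and (b) force a non-monotone response of size $\beta/8$ to a suitable change of that gradient.

ii). On a generic, nearly linear polynomial, this response splits into at most $K$ parts, one for each distinct query point. Each part can be triggered alone, by a convex loss that is curved near that point and affine near the others.

iii). A symmetrized dataset of such losses cancels the weight decay in one direction, and leakage accumulates along that direction.

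Together, Theorems 1 and 2 say that a fixed rule and server step with $T_{\rm eff}$ bounded over all $T,n,\sigma$ exist **if and only if $K>\kappa/8$**. Whenever they exist, plain local gradient descent is such a rule.

## 4 Drift Removal and Acceleration

### 4.1 Clipping inside the Local Loop

Set $e_1=0$, and for $k=1,\dots,K$ compute

$$g_k=\nabla f\big(w-\tfrac2\beta e_k\big),\qquad p_k=\mathcal{CP}(g_k+e_k),\qquad e_{k+1}=g_k+e_k-p_k.\tag{4}$$

Return $\Phi_f(w)=\frac1K\sum_kp_k$. Only the part removed by clipping moves the local iterate. If $\|g_1\|\le c$, all $e_k$ vanish and the loop can stop at once.

**Theorem 3 (Drift-Free Local Steps).** *Rule (4) is drift-free and has defect at most $\beta/(4K)$. The map $w\mapsto w-\frac2\beta\Phi_f(w)$ is $\sqrt{1+1/K}$-Lipschitz. If $K>\kappa/4$ and $h\le1/(\mu+\beta/2)$, then for all $T,n,\sigma$,*

$$T_{\rm eff}\le\frac{2}{h\,(\mu-\beta/(4K))}.$$

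At $K=1$ we recover the factor $\sqrt2$ that appears in Kong & Ribero (2024). By Theorem 2, the defect is optimal within a factor of two for every $K$.

**Corollary 1 (Utility at Every Horizon).** *In Theorem 3, take $K\ge\kappa/2$, $q=1-h\mu/2$ and $\sigma=\frac sm\sqrt{(1+q)/(1-q)}$. Let $w^*$ minimize $\frac1n\sum_if_i+\frac\mu2\|\cdot\|^2$, and put*

$$\mathcal B=\frac1n\sum_i\|\nabla f_i(w^*)\|\,\mathbf 1\{\|\nabla f_i(w^*)\|>c\}.$$

*For every $T$, the output is $m$-GDP and*

$$\big(\mathbb E\|w_T-w^*\|^2\big)^{1/2}\le q^T\|w^*\|+\frac{4\mathcal B}\mu+\frac{4c\sqrt d}{\mu nm}.$$

The three terms are optimization error, clipping bias and DP noise. Only samples clipped at the optimum contribute bias, and the noise does not grow with $T$. Both proofs are in Appendix D.

### 4.2 Rules That Know the Sample Size

For a given $n$, an additive error of $c/n$ in each update is harmless. This leaves room for acceleration.

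**Theorem 4 (Accelerated Local Steps).** *There is a drift-free rule with*

$$K=1+\big\lceil3\sqrt{\kappa+1}\,\log(2n(\kappa+2))\big\rceil$$

*such that $T_{\rm eff}\le11/(h\mu)$ for all $T$, all $\sigma$ and all $h\le1/(\mu+\beta/2)$.*

Theorem 2 shows that the dependence on $n$ cannot be removed. The next result shows that the square root cannot be improved.

**Theorem 5 (Lower Bound at Polynomial Sample Size).** *There is an absolute constant $C$ with the following property. Let $K\le\sqrt\kappa/21$, $d\ge CK^3$, $h\mu\le1$ and $\sigma=s\sqrt T\lceil n^{3/4}\rceil$. Every $K$-step clipping rule, even one depending on all these parameters, has*

$$T_{\rm eff}\ge\big(1-C\kappa^2T^2d\,n^{-1/4}\big)\,T.$$

The proofs are in Appendices E and F.

## 5 Conclusion and Prospects

Local steps can reduce the privacy loss of the final model at a fixed number of phases. Exactly $\lfloor\kappa/8\rfloor+1$ gradients per sample are needed to stop composition uniformly in the sample size, and DP-LSGD achieves this. For a known sample size, the number is $\sqrt\kappa$ up to a logarithm.

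**Potential Limitations and Improvements:** We treat convex losses and full batches. We add weight decay to the original algorithm, and Theorem 1 also restricts its server step. The lower bounds are worst-case and concern the rules of Definition 2, which are deterministic, use only gradients, and keep no state between phases. Theorem 2 holds at every noise multiplier but gives no rate in $n$. Theorem 5 gives a rate but uses a large multiplier. The exact constant for drift-free rules remains open.

## A Proof of Lemma 1

Put $a_t=s'(1+q)q^{T-t}$ and $r_t=s'(1-q^{T-t})/(1-q)$. Then $r_t=qr_{t-1}+s'-a_t\ge0$ and $r_T=0$.

Let $w_t$ be the chain driven by $A$. Define $\tilde w_0=0$ and

$$\tilde w_t=A'(\tilde w_{t-1})+Q_t+u_t,$$

where $u_t$ is $A(w_{t-1})-A'(\tilde w_{t-1})$ clipped to norm $a_t$. Induction gives $\|w_t-\tilde w_t\|\le r_t$, so $\tilde w_T=w_T$.

The two outputs are therefore the same function of $(Q_t+u_t)_t$ and of $(Q_t)_t$, respectively. Inductively, each $u_t$ is determined by the earlier values $Q_l+u_l$. Adaptive composition gives

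$$m^2\sigma^2\le\sum_ta_t^2\le s'^2\,\frac{1+q}{1-q}.\qquad\square$$

## B Proof of Theorem 1: Last-Iterate Privacy of DP-LSGD

Run (3) on the same loss from two points with difference $x$. Let $x_k$ and $g_k$ now denote the differences of the local iterates and of their gradients, and put $v=\frac1K\sum_kg_k$. By (1),

$$\|x_{k+1}\|^2\le\|x_k\|^2-(2\eta/\beta-\eta^2)\|g_k\|^2.$$

Summing and applying Jensen's inequality gives

$$\|x-K\eta v\|^2\le\|x\|^2-K(2\eta/\beta-\eta^2)\|v\|^2.$$

This says $\langle v,x\rangle\ge\|v\|^2/b$, or equivalently $\|v-\frac b2x\|\le\frac b2\|x\|$.

Let $p$ be the difference of the clipped outputs. By (2),

$$\|p\|^2\le\langle p,v\rangle\le\tfrac b2\langle p,x\rangle+\tfrac b2\|p\|\|x\|.$$

Hence $\|p\|\le b\|x\|$ and

$$\langle p,x\rangle\ge\tfrac2b\|p\|^2-\|p\|\|x\|\ge-\tfrac b8\|x\|^2.$$

This proves the defect bound. It also gives

$$\|x-h(p+\mu x)\|^2\le\big(1-2h\lambda+h^2(\mu+b)^2\big)\|x\|^2\le(1-h\lambda)\|x\|^2.$$

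Averaging over samples, $A$ is $(1-h\lambda/2)$-Lipschitz. Since $\|A(w)-A'(w)\|\le s$, Lemma 1 applies with $s'=s$. $\square$

## C Proof of Theorem 2: Optimality of DP-LSGD

### C.1 Planting Curvature at One Query

**Lemma 2.** *Let $0<\epsilon<\beta/9$, and suppose $\epsilon I\preceq\nabla^2P\preceq3\epsilon I$ on a ball containing finitely many distinct points $y_l$. Put $g_l=\nabla P(y_l)$. For every index $i$ and unit vector $v$, there is $f\in\mathcal F_\beta$ such that*

- *$\nabla f(y)=g_l$ near $y_l$, for each $l\ne i$;*
- *$\nabla f(y)=g_i+\beta vv^\top(y-y_i)$ near $y_i$.*

*Proof.* Define

$$z_l=y_l-g_l/\beta,\qquad \ell_l(z)=P(y_l)+\langle g_l,z-y_l\rangle+\|g_l\|^2/(2\beta).$$

For $j\ne l$,

$$\begin{aligned}\ell_l(z_l)-\ell_j(z_l)&=P(y_l)-P(y_j)-\langle g_j,y_l-y_j\rangle-\frac{\|g_l-g_j\|^2}{2\beta}\\&\ge\Big(\frac\epsilon2-\frac{9\epsilon^2}{2\beta}\Big)\|y_l-y_j\|^2>0.\end{aligned}$$

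Add $\tau|\langle v,z-z_i\rangle|$ to $\ell_i$, with $\tau>0$ small enough to preserve these strict inequalities. Then $\ell=\max_l\ell_l$ equals $\ell_l$ near $z_l$. Let $f$ be its Moreau envelope.

For $y$ near $y_l$ with $l\ne i$, we have $g_l\in\partial\ell(y-g_l/\beta)$. For $y$ near $y_i$, put $g=g_i+\beta vv^\top(y-y_i)$. Then $y-g/\beta=z_i+(I-vv^\top)(y-y_i)$. At this point $\partial\ell=g_i+[-\tau,\tau]v$, which contains $g$. $\square$

### C.2 Lower Bound on the Defect

Suppose the defect $\rho$ is finite. In the first two coordinates, set

$$g=(c,0),\quad x=\big(\tfrac{\sqrt3}2,\tfrac12\big),\quad v=\big(\tfrac{\sqrt3}2,-\tfrac12\big),\quad u=\beta vv^\top x=\beta\big(\tfrac{\sqrt3}4,-\tfrac14\big).$$

**Generic polynomials.** Let $\mathcal P$ be the space of polynomials of degree at most $2K$, with any norm. Run the rule on $P\in\mathcal P$ at $w=0$. The queries $y_k(P)$, answers $g_k(P)$ and output $\Phi(P)$ are locally Lipschitz in $P$.

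Call $P$ *good* if all these maps are differentiable at $P$, and $y_k(P)=y_l(P)$ implies $Dy_k(P)=Dy_l(P)$. Almost every $P$ is good. This follows from Rademacher's theorem and the fact that a Lipschitz map has zero derivative almost everywhere on its zero set.

Consider

$$P_t(y)=\langle g+tu,y\rangle+\epsilon\|y\|^2+E(y),\qquad t\in[0,1],\quad E\in\mathcal P.$$

For $0\le\epsilon\le1$ and $\|E\|\le1$, compactness puts all queries in a fixed ball. It also gives a common Lipschitz constant $\Lambda$ for $Y_k$ and $R$ near the resulting answer sequences, with respect to the maximum of the norms of their arguments.

Take $0<\epsilon<\min\{1,\beta/9,1/(6\Lambda)\}$. By Fubini's theorem, we can choose $E$ so that $\|E\|\le\epsilon$, $\|\nabla^2E\|\le\epsilon$ on the ball, and $P_t$ is good for almost every $t$.

**Changing the answer at one point.** Fix a good $P=P_t$. Let $\mathcal I$ contain the index of the first visit to each distinct query point. Dots denote derivatives in a direction $\dot P\in\mathcal P$. We have

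$$\dot g_k=\nabla\dot P(y_k)+\nabla^2P(y_k)\dot y_k,\quad \|\dot y_k\|\le\Lambda\max_{l<k}\|\dot g_l\|,\quad \|\dot\Phi\|\le\Lambda\max_l\|\dot g_l\|.\tag{5}$$

By goodness, repeated queries have equal $\dot y_k$, and hence equal $\dot g_k$.

The linear map $\dot P\mapsto(\nabla\dot P(y_i))_{i\in\mathcal I}$ is onto. Indeed, the polynomial

$$\langle a,y-y_i\rangle\prod_{l\in\mathcal I\setminus\{i\}}\frac{\|y-y_l\|^2}{\|y_i-y_l\|^2}$$

has gradient $a$ at $y_i$ and gradient zero at the other points. By (5), the kernel of $\dot P\mapsto(\dot g_i)_{i\in\mathcal I}$ is contained in the kernel of that map. Comparing ranks, it is onto as well.

For each $i\in\mathcal I$, we may therefore choose $\dot P^i$ with $\dot g_k=u$ when $y_k=y_i$, and $\dot g_k=0$ otherwise. We claim

$$\langle D\Phi(P)[\dot P^i],x\rangle\ge-\rho.\tag{6}$$

Take $f$ from Lemma 2. At $w=0$, the rule has the same queries and answers on $f$ as on $P$. Now run it on $f$ at $w=rx$, with $r\downarrow0$. We show by induction that its $k$-th answer is $g_k(P+r\dot P^i)+o(r)$.

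Given this for earlier answers, the Lipschitz property of $Y_k$ shows that the $k$-th query is $y_k+r(x+\dot y_k)+o(r)$.

- If $y_k\ne y_i$, the answer is exactly $g_k$, as required.
- If $y_k=y_i$, then $\dot y_k=\dot y_i=0$, because $\dot g_l=0$ for all $l<i$. The answer is $g_k+ru+o(r)$, as required.

Thus $\Phi_f(rx)-\Phi_f(0)=rD\Phi(P)[\dot P^i]+o(r)$, and Definition 4 gives (6).

**Summing the responses.** For the direction $\dot P^0=\langle u,\cdot\rangle$, (5) gives

$$\max_k\|\dot g_k-u\|\le3\epsilon\Lambda\max_k\|\dot g_k\|,$$

so $\max_k\|\dot g_k-u\|\le6\epsilon\Lambda\beta$. The direction $\sum_i\dot P^i$ has $\dot g_k=u$ for every $k$. Apply the last inequality of (5) to the difference of these two directions. With (6) and $|\mathcal I|\le K$, we obtain, for almost every $t$,

$$\frac{d}{dt}\langle\Phi(P_t),x\rangle\ge-K\rho-6\epsilon\Lambda^2\beta.$$

Integrate and let $\epsilon\to0$. Writing $\phi(a)=R(a,\dots,a)$ and using $\phi(g)=g$, we get

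$$\langle\phi(g+tu)-g,x\rangle\ge-K\rho t.$$

By (a) and (c), $\phi(a)$ is a multiple of $a$ with norm at most $c$. Since $\langle g+tu,x\rangle>0$,

$$\langle\phi(g+tu),x\rangle\le\frac{c\,\langle g+tu,x\rangle}{\|g+tu\|}=\langle g,x\rangle-\frac{\beta t}8+O(t^2).$$

Letting $t\downarrow0$ proves $\rho\ge\beta/(8K)$.

### C.3 From the Defect to Full Composition

Assume $\mu\le\beta/(8K)$ and fix $\mu'\in(0,\mu)$. There are a loss $f$, a differentiability point of $\Phi_f$ with Jacobian $J$, and a unit vector $e$, such that

$$\alpha:=-e^\top Je>\mu'.$$

Otherwise, integration along almost every segment and continuity would bound the defect by $\mu'$. Translate $f$ so that this point is $0$.

Let $U=2ee^\top-I$. For $O\in\{\pm I,\pm U\}$, condition (c) gives $\Phi_{f\circ O}(w)=O\Phi_f(Ow)$. The average $\bar\Phi$ of these four maps satisfies

$$\bar\Phi(0)=0,\qquad e^\top D\bar\Phi(0)=\tfrac12e^\top(J+UJU)=-\alpha e^\top.$$

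Put $\theta=\min\{1,\mu/\alpha\}$. Form two adjacent datasets from $\lfloor\theta(n-1)/4\rfloor$ copies of each of the four losses and one loss $\mp c\langle e,\cdot\rangle$, padded with zero losses.

Write $Q_t=s\zeta N_t$, with the same standard Gaussians $N_t$ for all $n$. As $n\to\infty$, we have $s\to0$. Differentiability at $0$ and induction on $t$ show that $w_t/s$ converges almost surely. The $e$-coordinate of the limit obeys

$$\xi_t=q\,\xi_{t-1}\pm\tfrac12+\zeta\langle e,N_t\rangle,\qquad q=1-h(\mu-\theta\alpha)\in[1-h(\mu-\mu'),\,1].$$

Applying Definition 1 to the event $\langle e,w_T\rangle>0$ gives

$$\liminf_{n\to\infty}T_{\rm eff}\ge\frac{\big(\sum_{t=0}^{T-1}q^t\big)^2}{\sum_{t=0}^{T-1}q^{2t}}.$$

As $\mu'\uparrow\mu$, the right side tends to $T$. Composition gives the reverse inequality. $\square$

## D Proof of Theorem 3 and Corollary 1: Drift-Free Local Steps

Rule (4) satisfies Definition 2 and is drift-free by construction. Run it from two points with difference $x$, and let $g_k,p_k,e_k$ denote differences between the runs. Inequality (1) gives

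$$\|g_k\|^2+2\langle g_k,e_k\rangle\le\beta\langle g_k,x\rangle,$$

and (2) gives $\langle p_k,e_{k+1}\rangle\ge0$. Therefore

$$\|p_k\|^2+\|e_{k+1}\|^2\le\|g_k+e_k\|^2\le\|e_k\|^2+\beta\langle g_k,x\rangle.$$

Put $p=\frac1K\sum_kp_k$ and $e=e_{K+1}$, so that $\sum_kg_k=Kp+e$. Summation and Jensen's inequality yield

$$K\|p\|^2+\|e\|^2\le\beta\langle Kp+e,x\rangle.$$

Since $\beta\langle e,x\rangle-\|e\|^2\le\beta^2\|x\|^2/4$, we obtain

$$\langle p,x\rangle\ge\|p\|^2/\beta-\rho\|x\|^2\tag{7}$$

with $\rho=\beta/(4K)$. This gives the defect bound and $\|x-\frac2\beta p\|^2\le(1+1/K)\|x\|^2$.

For any $\rho\ge0$, (7) implies $\|p-\frac\beta2x\|\le(\frac\beta2+\rho)\|x\|$. If $h\le1/(\mu+\beta/2)$, the triangle inequality gives

$$\|x-h(p+\mu x)\|\le\big(1-h(\mu-\rho)\big)\|x\|.\tag{8}$$

Lemma 1 with $s'=s$ proves Theorem 3.

In the corollary, $A$ is $q$-Lipschitz, so privacy again follows from Lemma 1. Since the rule is drift-free, $\|A(w^*)-w^*\|\le2h\mathcal B$. The noiseless trajectory $\hat w_t$ thus satisfies

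$$\|\hat w_T-w^*\|\le q^T\|w^*\|+2h\mathcal B/(1-q).$$

Moreover, $\mathbb E\|w_t-\hat w_t\|^2\le q^2\mathbb E\|w_{t-1}-\hat w_{t-1}\|^2+d\sigma^2$, so $\mathbb E\|w_T-\hat w_T\|^2\le d\sigma^2/(1-q^2)$. Substitute $q$ and $\sigma$ and use the triangle inequality. $\square$

## E Proof of Theorem 4: Accelerated Local Steps

**An ideal update.** Let $z^*$ minimize

$$H(z)=f(w-z)+\tfrac\mu2\|z\|^2+c\|z\|.$$

Put $g^*=\nabla f(w-z^*)$. Optimality gives $g^*=\mu z^*+p^*$, where $p^*$ is a subgradient of $c\|\cdot\|$ at $z^*$. In particular, $p^*=\mathcal{CP}(g^*)$.

For two inputs with difference $x$, let $z,g,p$ be the differences of these quantities. Then $\langle p,z\rangle\ge0$ and $\|p\|\le\|g\|$. By (1),

$$\langle p,x\rangle=\langle g,x-z\rangle+\langle p,z\rangle+\mu\|z\|^2-\mu\langle z,x\rangle\ge\frac{\|p\|^2}\beta-\frac\mu4\|x\|^2.$$

So the ideal update satisfies (7) with $\rho=\mu/4$.

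**Computing it.** We use Beck (2017, Theorem 10.42). If $H$ is the sum of an $L$-smooth, $\mu$-strongly convex function and a closed convex function, the constant-momentum accelerated proximal gradient method satisfies

$$H(z_k)-H(z^*)\le(1-\sqrt{\mu/L})^k\big(H(z_0)-H(z^*)+\tfrac\mu2\|z_0-z^*\|^2\big).$$

Take $L=\beta+\mu$ and $z_0=0$. Run $k=K-1$ steps and return $\mathcal{CP}(\nabla f(w-z_k))$. The proximal step is soft thresholding of the norm, so condition (c) holds. If $\|\nabla f(w)\|\le c$, all iterates equal $z^*=0$. Thus this is a drift-free rule.

Smoothness and $\langle p^*,z^*\rangle=c\|z^*\|$ give $H(0)-H(z^*)\le\frac L2\|z^*\|^2$. Strong convexity then gives

$$\|z_k-z^*\|^2\le(\kappa+2)e^{-k/\sqrt{\kappa+1}}\|z^*\|^2\le\frac{\|z^*\|^2}{(2n\kappa)^2}.$$

If $z^*\ne0$, then $\|g^*\|=c+\mu\|z^*\|$. Writing $\mathcal{CP}(a)=ca/\max\{c,\|a\|\}$ shows that

$$\|\mathcal{CP}(a)-\mathcal{CP}(g^*)\|\le2c\,\|a-g^*\|/\|g^*\|.$$

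The output is therefore within $2c\beta\|z_k-z^*\|/(\mu\|z^*\|)\le c/n$ of $p^*$.

Consequently $A$ is within $s/2$ of the ideal aggregated map. By (8), Lemma 1 applies with $q=1-3h\mu/4$ and $s'=2s$. It gives $T_{\rm eff}\le32/(3h\mu)$. $\square$

## F Proof of Theorem 5: Lower Bound at Polynomial Sample Size

Here $C$ denotes an absolute constant that may change from line to line. No estimate uses the Lipschitz constants of the rule.

### F.1 A Hard Loss

Each of $Y_k$ and $R$ takes values in the span of its arguments. To see this, apply (c) to the reflection that fixes this span and negates its orthogonal complement.

Number the coordinates from $0$, with basis vectors $\mathbf e_j$. Put $L=4c\sqrt K$ and $\delta=L/\beta$. Let $f$ be the Moreau envelope of

$$\ell(z)=cz_0+L\max\{0,z_1,\dots,z_K\}.$$

Then $\nabla f(y)=c\mathbf e_0+L\sum_{j=1}^K\pi_j\mathbf e_j$, with $\pi_j\ge0$ and $\sum_j\pi_j\le1$. Writing $z_j=y_j-\delta\pi_j$, the weights are supported on indices attaining $\max\{0,z_1,\dots,z_K\}$. They sum to one if that maximum is positive. Both $\nabla f$ and $\Phi_f$ depend only on coordinates $1,\dots,K$.

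*Easy region.* Suppose $w_j<0$ for $1\le j\le K$. By induction, all queries differ from $w$ only in coordinate $0$, and all answers equal $c\mathbf e_0$. So $\Phi_f(w)=c\mathbf e_0$.

*Hard region.* Suppose $w_j>w_{j+1}+\delta$ for $1\le j<K$, and $w_K>\delta$. We claim that the weights of the $k$-th answer are supported on $\{1,\dots,k\}$ and sum to one. Inductively, the $k$-th query agrees with $w$ in coordinates $k,\dots,K$. Hence $z_k\ge w_k-\delta$ exceeds $0$ and every $z_j$ with $k<j\le K$, which proves the claim.

Every answer, and hence the output $p$, then satisfies $Lp_0=c\sum_{j=1}^Kp_j$. Since $\|p\|\le c$, we get $p_0\le c/4$.

### F.2 Smoothing

Let $\omega_1,\dots,\omega_K$ be independent, each distributed as $\delta$ times a variable with a fixed smooth density supported in $[-1,1]$. Set the other coordinates of $\omega$ to zero, and define $\tilde\Phi(w)=\mathbb E\,\Phi_f(w+\omega)$. Differentiating the density gives

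$$\|D\tilde\Phi\|\le Cc\sqrt K/\delta\le C\beta,\qquad\|D^2\tilde\Phi\|\le CcK/\delta^2\le C\beta^2/c.\tag{9}$$

Put $\Delta=6\delta K^{3/2}=24cK^2/\beta$ and

$$a=4\Delta\mathbf e_0+4\delta\sum_{j=1}^K(K+1-j)\mathbf e_j,\qquad a'=-2\delta\sum_{j=1}^K\mathbf e_j.$$

The point $a+\omega$ is always in the hard region, and $a'+\omega$ is always in the easy region. The part of $a-a'$ orthogonal to $\mathbf e_0$ has norm at most $\Delta$. Hence

$$\langle\tilde\Phi(a)-\tilde\Phi(a'),a-a'\rangle\le-3c\Delta+c\Delta\le-\frac\beta{204K^2}\|a-a'\|^2.$$

Let $e=(a-a')/\|a-a'\|$. The mean value theorem gives a point $\bar a$ at which $J=D\tilde\Phi(\bar a)$ satisfies

$$\alpha:=-e^\top Je\ge\frac{\beta}{204K^2}\ge2\mu.$$

Since $J$ has at most $K$ nonzero columns, $|\operatorname{tr}J|\le CK\beta$.

### F.3 The Datasets

Let $k=\lceil n^{3/4}\rceil$. We may assume $k\le n/2$, since otherwise the theorem is vacuous for large $C$.

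Draw $n-k$ independent losses as follows. With probability $\mu n/(\alpha(n-k))\le1$, take $y\mapsto f(\bar a+\omega+Oy)$, where $O$ is uniform on the group of orthogonal matrices with $Oe=\pm e$. Otherwise take the zero loss.

Let $\hat\Phi$ be the sum of their updates divided by $n$. Its mean is

$$\bar\Phi(w)=\frac\mu\alpha\,\mathbb E\big[O^\top\tilde\Phi(\bar a+Ow)\big].$$

By symmetry, $\bar\Phi(0)=0$ and

$$\bar J:=D\bar\Phi(0)=-\mu ee^\top+\nu(I-ee^\top),\qquad\nu=\frac\mu\alpha\cdot\frac{\operatorname{tr}J+\alpha}{d-1}.$$

For $d\ge CK^3$ we have $|\nu|\le\mu$. Since $h\mu\le1$, the symmetric matrix $M=I-h(\bar J+\mu I)$ satisfies $\|M\|\le1$ and $Me=e$. Independence, (9) and Taylor's theorem give, for every fixed $w$,

$$\mathbb E\|\hat\Phi(w)-\bar Jw\|^2\le c^2/n+C\beta^4\|w\|^4/c^2.\tag{10}$$

Complete the dataset in two ways, with $k$ copies of $\mp c\langle e,\cdot\rangle$. Compare the two runs of Algorithm 1 with the Gaussian chains

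$$u_t^\pm=Mu_{t-1}^\pm\pm\tfrac{ks}2e+Q_t,\qquad u_0^\pm=0,$$

which do not depend on the sampled losses. Since $\sigma=ks\sqrt T$,

$$\mathbb P(\langle e,u_T^\pm\rangle>0)=\mathsf N(\pm\tfrac12),\qquad\mathbb E\|u_t^\pm\|^4\le C(dT\sigma^2)^2.$$

By the chain rule, the KL divergence of the Gaussian path law from the corresponding algorithmic path law is

$$\frac{h^2}{2\sigma^2}\sum_{t=0}^{T-1}\mathbb E\|\hat\Phi(u_t^\pm)-\bar Ju_t^\pm\|^2.$$

By (10) and $h\beta\le\kappa$, its average over the sampled losses is at most

$$\frac n{8k^2}+C\kappa^4T^4d^2\frac{k^2}{n^2}\le C\kappa^4T^4d^2n^{-1/2}.$$

Fix a realization for which the sum of the two divergences is at most its mean. By Pinsker's inequality, the probabilities of $\langle e,w_T\rangle>0$ under the two datasets are within $\xi=C\kappa^2T^2d\,n^{-1/4}$ of $\mathsf N(\pm\frac12)$.

We may assume $\xi$ is below a small absolute constant, as otherwise the theorem is vacuous. The datasets differ in $k$ entries, and $\mathsf N^{-1}$ is Lipschitz near $\mathsf N(\pm\frac12)$. Group privacy therefore gives $km\ge1-C\xi$. Finally,

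$$T_{\rm eff}=(m\sigma/s)^2=(km)^2\,T\ge\big(1-C\kappa^2T^2d\,n^{-1/4}\big)T.\qquad\square$$
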